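# Width-Adaptive Online Classifiers: Minimax Bounds for Powers of the Hinge Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Chang and Hui bound the squared hinge loss of their Passive-Aggressive Mahalanobis (PAM) classifier by a quantity that grows with the number of updates. We show that such growth is real: PAM can lose $\Omega(\sqrt T)$ on bounded separable data in the plane. We then propose Layered PAM (LPAM), which keeps one covariance matrix for each scale of loss. For each fixed $p\in(0,2]$, its cumulative $p$-th power hinge loss is $O((\|u\|\|d\|_q)^p)$. Here $u$ is any separator, $d$ lists the Kolmogorov widths of the data, and $1/q=1/p-1/2$. The bound involves neither the horizon nor the dimension, and neither $\|u\|$ nor $d$ has to be known. A refined form is minimax optimal on every symmetric convex domain whose first two widths are comparable. On non-separable data with comparator loss $L^*$, the excess loss grows as $(L^*)^{1/2}$ for $p=1$ and as $(L^*)^{p/(p+2)}$ for $1<p\le2$. Both exponents are optimal.

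## 1 Introduction

Classifiers for text streams must be revised as the labels arrive. Such data have many features, but they often lie close to subspaces of much lower dimension. A good online learner should profit from this shape without being told about it.

The Passive-Aggressive (PA) algorithm [Crammer *et al.*, 2006] has a guarantee that ignores the shape. If $\|x_t\|\le R$ and $u$ separates the data with margin 1, its hinge losses satisfy $\sum_t\ell_t^2\le R^2\|u\|^2$. PAM [Nguyen *et al.*, 2011] measures its steps with a learned matrix $\Sigma_t$. The main theorem of that paper states that

$$\sum_t\ell_t^2\le\Big(\|u\|^2+\sum_{t\in U}(u\cdot x_t)^2\Big)\max_t x_t^T\Sigma_tx_t,\tag{1}$$

where $U$ is the set of update rounds. The inner sum is at least $|U|$, so (1) does not show that the loss stays bounded. Its authors leave open which data favor a second-order method.

We answer this question with a new algorithm, LPAM, and with lower bounds. LPAM removes the inner sum from (1). For the squared loss, no linear learner can beat the order $R^2\|u\|^2$ on a symmetric convex domain with two long directions. For every smaller power the shape matters, and we determine how. We also extend the guarantee to non-separable data, with leading constant one on the comparator's loss.

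## 2 Related Work

The Second-order Perceptron [Cesa-Bianchi *et al.*, 2005] and AROW [Crammer *et al.*, 2009] have mistake bounds containing the same sum as (1). Cutting-plane methods make a number of mistakes that is logarithmic in the inverse margin [Maass and Turán, 1994], but this count does not measure the size of the losses. For smooth exp-concave losses, Orabona *et al.* [2012] obtain regret logarithmic in $L^*$ and linear in the dimension $n$. Doron-Arad *et al.* [2026] bound the realizable regression loss of unrestricted predictors by an entropy integral.

The closest results come from online inverse optimization. Cai *et al.* [2026] proved a horizon-free bound of order $n$, and Sakaue [2026a] reached $\sqrt n$. Gupta *et al.* [2026] attained $\sqrt n$ with an efficient deterministic method. Given $B\ge\|u\|$ and run on the lossy rounds, their method yields $\sum_t\ell_t=O(BR\sqrt n)$. Sakaue [2026b] gives a small-loss bound of order $\sqrt n+n^{1/4}\sqrt{L^*}$ for unit radii. For the hinge loss, these rates are the case of our theorems in which $p=1$ and the domain is a ball.

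Several of our ingredients are borrowed. The covariance cost and its convex parametrization come from confidence-weighted learning [Crammer *et al.*, 2008]. Lemma 2 adapts the averaging argument behind the method of inscribed ellipsoids [Tarasov *et al.*, 1988]. Potentials at many scales appear in [Liu *et al.*, 2021] and [Sakaue, 2026a]. The telescoping argument is that of follow-the-regularized-leader.

## 3 Layered Passive-Aggressive Mahalanobis

### 3.1 Online Learning

In round $t$, a *linear learner* commits to $w_t\in\mathbb R^n$ and then receives $(x_t,y_t)$ with $y_t\in\{-1,+1\}$. PA and PAM are both of this kind. Put $z_t=y_tx_t$ and

$$\ell_t=(1-w_t\cdot z_t)_+,\qquad \ell_t^*=(1-u\cdot z_t)_+,\qquad U=\{t:\ell_t>0\}.$$

We call $u$ a *separator* if every $\ell_t^*$ is zero. Fix $p\in(0,2]$, and write $L=\sum_t\ell_t^p$ and $L^*=\sum_t(\ell_t^*)^p$. From here on, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

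**Widths.** Let $\mathcal X$ be any compact set containing the instances, for example the set of instances itself. Its Kolmogorov widths are

$$d_i=\min_{\dim H<i}\ \max_{x\in\mathcal X}\operatorname{dist}(x,H),\qquad i\ge1,$$

where $H$ ranges over linear subspaces. Thus $d_1$ is the largest norm in $\mathcal X$. The widths of a centered ellipsoid are its semi-axes.

**Complexity.** For $p<2$, let $\nu=p/(2-p)$ and $q=2\nu$, and define

$$\Lambda(x)=\frac{(x^\nu-1)_+}{\nu},\qquad V(B,d)=\inf_{\kappa>0}\Big\{\frac{B^2}{\kappa}+\sum_i\Lambda(\kappa d_i^2)\Big\}.$$

For $p=2$, let $\nu=q=\infty$, with $\Lambda=0$ on $[0,1]$ and $\Lambda=\infty$ beyond. In that case $V=B^2d_1^2$.

For $p<2$, differentiation gives

$$\min_\kappa\Big\{\frac{B^2}\kappa+\frac{\kappa^\nu N^q}{\nu}\Big\}=\frac2p(BN)^p,\qquad\text{where }\frac2p=1+\frac1\nu.\tag{2}$$

Also $\Lambda(\lambda^{2-p}x)\ge\lambda^p\Lambda(x)$ for $\lambda\ge1$. Hence, for all $p\in(0,2]$,

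$$V(B,d)\le\tfrac2p(B\|d\|_q)^p,\qquad V(B,d)\ge(Bd_1)^p\ \text{ if }Bd_1\ge1,\tag{3}$$

$$\lambda^pV(B,d)\le V(\lambda B,d)\le\lambda^2V(B,d)\quad\text{for }\lambda\ge1.\tag{4}$$

### 3.2 Hard Margin LPAM

LPAM has an aggressiveness parameter $\kappa>0$. Its variables are a weight vector $w$ and positive definite matrices $\Sigma_j$, one for each *layer* $j\in\mathbb Z$. All but finitely many of these equal $I$. Define

$$K(\Sigma)=\operatorname{tr}\Sigma-\log\det\Sigma-n\ge0,\qquad a_j(g)=\sqrt{\kappa2^j\,g^T\Sigma_jg}.$$

Let $\theta=\min\{p,1\}$. Each past update round $s$ has a size $e_s>0$, a *room* $b_s$ and a penalty $f_s$, all specified below. Put

$$g_s=e_s^{p/\theta-1}z_s,\qquad r_s=g_s\cdot(w-w_s).$$

The next weight vector comes from the program

$$\begin{aligned}\text{minimize}\quad&F=\frac{\|w\|^2}\kappa+\sum_j2^jK(\Sigma_j)+\sum_sf_s\\ \text{subject to}\quad&a_j(g_s)\le b_s+\eta2^{j/\theta}\quad\text{for all }s\text{ and all }j\ge\lfloor\log_2e_s^p\rfloor.\end{aligned}\tag{5}$$

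The hard margin version uses

$$\eta=1,\qquad e_s=1+\ell_s,\qquad b_s=r_s,\qquad f_s=-r_s^\theta/72.$$

It also imposes the side constraint $w\cdot z_s\ge2$, which is equivalent to $r_s\ge e_s^{p/\theta}$.

### 3.3 Soft Margin LPAM

For non-separable data take $p\in[1,2]$, so that $\theta=1$. Choose parameters $\eta\in(0,1]$ and $\delta\in(0,1/2]$. Put $e_s=\ell_s$ and $c_s=\ell_s^p$. Each update now brings a slack variable $\xi_s$, and the side constraints become

$$\xi_s\ge0,\qquad\alpha_s:=r_s+\xi_s\ge0,\qquad\rho_s:=(\sqrt{\alpha_s}+\sqrt{\xi_s})^2\ge c_s.$$

The room and the penalty are

$$b_s=\sqrt{\rho_s^2-c_s^2},\qquad f_s=\frac\delta{36}(\delta H_s-r_s),\qquad H_s=2(\alpha_s+\xi_s)-c_s+\eta^2c_s.$$

Since $r_s^2=\rho_s(\sqrt{\alpha_s}-\sqrt{\xi_s})^2$, we have

$$H_s=\rho_s-c_s+r_s^2/\rho_s+\eta^2c_s.\tag{6}$$

**Algorithm 1** Layered PAM (LPAM)

```
Initialize w_1 = 0 and Σ_j = I for all j
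for t = 1, 2, ... do
    Predict sign(w_t · x_t), receive y_t, suffer ℓ_t
    if ℓ_t = 0 then w_{t+1} = w_t
    else
        Add round t to program (5)
        Find a feasible point whose value exceeds the infimum by at most
            1/720          (hard margin)
            δ²η²c_t/36     (soft margin)
        Let w_{t+1} be its weight vector
end for
```

### 3.4 Covariance Matrix Estimation

Program (5) is convex in $w$, $\xi$ and the matrices $\Sigma_j^{1/2}$, because each $b_s$ is concave and each $f_s$ is convex. Only the layers between $\min_s\lfloor\log_2e_s^p\rfloor$ and $\log_2(\kappa\max_s\|g_s\|^2/\eta^2)$ need to differ from $I$. Each update is therefore a finite convex program, solved approximately.

The analysis rests on three lemmas. The first shows that averaging two solutions creates spare room.

**Lemma 1.** *Let $(w,\xi)$ and $(w',\xi')$ satisfy the side constraints. Then so does their midpoint. For each $s$, its room $b''$ satisfies*

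$$b''\ge\frac{b+b'}2,\qquad b''^2\ge bb'+\frac{(r-r')^2}4.$$

*Proof.* Feasibility and the first inequality follow from concavity. In the hard version, the second inequality is an identity.

In the soft version write $\rho=P+Q$, with $P=\alpha+\xi$ and $Q=2\sqrt{\alpha\xi}$. Then $Q^2=P^2-r^2$, so at the midpoint

$$P''^2+Q''^2=PP'+\frac{Q^2+Q'^2}2+\frac{(r-r')^2}4.$$

Moreover,

$$2P''\ge2\big(\sqrt{\alpha\alpha'}+\sqrt{\xi\xi'}\big),\qquad Q''=\sqrt{(\alpha+\alpha')(\xi+\xi')}\ge\sqrt{\alpha\xi'}+\sqrt{\alpha'\xi}.$$

Multiplying these gives $2P''Q''\ge PQ'+P'Q$. Hence $\rho''^2\ge\rho\rho'+(r-r')^2/4$. Finally, $\rho\rho'\ge bb'+c^2$ by Cauchy–Schwarz. ∎

**Lemma 2.** *Let $Z,Z'$ be feasible for (5), and let $F^*$ be its infimum. Put $\Delta=w'-w$ and $\Gamma=F(Z)+F(Z')-2F^*$.*

*(a) We have $\Gamma\ge\|\Delta\|^2/(2\kappa)$.*

*(b) Let $j$ be any layer and $g$ any vector, and let $a'$ be the value of $a_j(g)$ at $Z'$. If $A>0$ and $A\ge\max\{a',|g\cdot\Delta|\}$, then*

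$$\Gamma\ge\frac{2^{j+1}(g\cdot\Delta)^2}{9A^2}.$$

*Proof.* In each layer, write $\Sigma=WW^T$ and $\Sigma'=W\operatorname{diag}(k_i^2)W^T$ with $k_i>0$. Define the two means

$$G=W\operatorname{diag}(k_i)W^T,\qquad M=W\operatorname{diag}\big((1+k_i)^2/4\big)W^T.$$

Both have trace at most $\operatorname{tr}(\Sigma+\Sigma')/2$. With $\bar K=(K(\Sigma)+K(\Sigma'))/2$, it follows that

$$K(G)\le\bar K,\qquad K(M)\le\bar K-\sum_i\log\frac{(1+k_i)^2}{4k_i},\tag{7}$$

and each term of the last sum is nonnegative.

For any vector $g$, let $a,a'$ be the values of $a_j(g)$ at $Z,Z'$. The Cauchy–Schwarz and triangle inequalities give

$$\kappa2^jg^TGg\le aa',\qquad\kappa2^jg^TMg\le(a+a')^2/4.\tag{8}$$

Take the midpoint in $(w,\xi)$ and use $M$ in every layer. This point is feasible by (8) and Lemma 1. Its value is at most $(F(Z)+F(Z'))/2-\|\Delta\|^2/(4\kappa)$, which proves (a).

For (b), assume $g\ne0$ and let $\beta=|g\cdot\Delta|/A\le1$. If $a'<a/2$, then some $k_i<1/2$ in layer $j$. By (7), the same point shows that $\Gamma/2\ge2^j\log(9/8)\ge2^j\beta^2/9$.

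Otherwise, replace the matrix in layer $j$ by $G+\Delta\Delta^T/(4\kappa2^j)$. Write $\varepsilon=\eta2^{j/\theta}$. Every constraint in this layer still holds, since (8) and Lemma 1 give

$$a_j(g_s)^2\le(b_s+\varepsilon)(b_s'+\varepsilon)+\frac{(r_s-r_s')^2}4\le(b_s''+\varepsilon)^2.$$

The added trace costs $\|\Delta\|^2/(4\kappa)$, which is exactly what averaging $w$ saves. The determinant of $G$ is multiplied by

$$1+\frac{\Delta^TG^{-1}\Delta}{4\kappa2^j}\ge1+\frac{(g\cdot\Delta)^2}{4aa'}\ge1+\frac{\beta^2}8.$$

Thus $\Gamma/2\ge2^j\log(1+\beta^2/8)\ge2^j\beta^2/9$. ∎

The third lemma prices the covariance matrices in terms of the widths.

**Lemma 3.** *Suppose $(w,\xi)$ satisfies the side constraints, and $b_s\ge\eta e_s^{p/\theta}$ for all $s$. Then it extends to a feasible point in which $\sum_j2^jK(\Sigma_j)$ is at most*

$$8\sum_i\Lambda(8\kappa d_i^2)\quad\text{(hard)},\qquad\frac8\nu\sum_i(8\kappa d_i^2/\eta^2)^\nu\quad\text{(soft)}.$$

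*For $p=2$, read both bounds as $0$ if $8\kappa d_1^2\le\eta^2$ and as $\infty$ otherwise.*

*Proof.* Given $\varepsilon>0$, we first construct $\Sigma$ such that

$$x^T\Sigma x\le\varepsilon^2\ \text{ on }\mathcal X,\qquad K(\Sigma)\le4\sum_i\log_+(8d_i^2/\varepsilon^2).\tag{9}$$

Let $N_l$ be the sum of optimal subspaces for $d_1,d_2,d_4,\dots,d_{2^l}$, so that $N_0=\{0\}$. Call the orthogonal complement of $N_l$ in $N_{l+1}$ block $l$. It has dimension below $2^{l+1}$, and each $x\in\mathcal X$ has a component of norm at most $d_{2^l}$ in it.

Let $m\ge0$ be least with $2d_{2^m}^2\le\varepsilon^2$. For $l<m$, give $\Sigma$ the eigenvalue $2^{l-m-1}\varepsilon^2/d_{2^l}^2<1$ on block $l$. Give it the eigenvalue 1 on $N_m^\perp$. Then $x^T\Sigma x\le\varepsilon^2/2+\varepsilon^2/2$ on $\mathcal X$. Using $\sum_{l<m}2^l(m-l)\le2\sum_{l<m}2^l$, we get

$$K(\Sigma)\le-\log\det\Sigma\le\sum_{l<m}2^{l+1}\log(8d_{2^l}^2/\varepsilon^2).$$

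At least $2^{l-1}$ indices $i$ lie in $(2^{l-1},2^l]$, and each has $d_i\ge d_{2^l}$. This proves (9).

In each constrained layer $j$, apply (9) with $\varepsilon^2=\eta^22^{j/\nu}/\kappa$. Use $I$ in the other layers. The constraints hold because

$$a_j(g_s)\le\eta\,e_s^{p/\theta-1}2^{j/p}\le\eta\big(e_s^{p/\theta}+2^{j/\theta}\big).$$

The case $p=2$ is now immediate. For $p<2$, put $Y=(8\kappa d_i^2/\eta^2)^\nu$. Index $i$ contributes at most $4/\nu$ times

$$\sum_j2^j\log_+(Y/2^j)=\int_0^Y\sum_{j:\,2^j\le y}2^j\,\frac{dy}y.$$

This is at most $2Y$. In the hard version only layers $j\ge0$ are constrained, so it is at most $2(Y-1)_+$. ∎

### 3.5 LPAM Error Analysis

**Theorem 1 (Relative Loss Bound).** *For every $p\in(0,2]$, every $\kappa>0$ and every separator $u$, hard margin LPAM satisfies*

$$\sum_{t\in U}\left[\frac{(1+\ell_t)^2}{4\kappa\|x_t\|^2}+\frac{(1+\ell_t)^p}{80}\right]\le\Psi:=\frac{4\|u\|^2}\kappa+8\sum_i\Lambda(8\kappa d_i^2).$$

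**Corollary 1 (Unknown Geometry).** *Given only $p$ and a bound $B\ge\|u\|$ on some separator, LPAM with restarts achieves*

$$\sum_{t\in U}(1+\ell_t)^p=O(V(B,d)).$$

*Given only $p$, it achieves $O(V(\|u\|,d)/p)$ for every separator $u$.*

**Theorem 2 (Soft Margin Loss Bound).** *Let $B,N,\bar L>0$ be given, and put $D=(BN)^p$. Soft margin LPAM can be tuned so that, whenever $\|u\|\le B$, $\|d\|_q\le N$ and $L^*\le\bar L$,*

$$L-L^*\le\begin{cases}O\big(\sqrt{\bar LD}+D\big),&p=1,\\[4pt]\dfrac1{p-1}\,O\big(\bar L^{\frac p{p+2}}D^{\frac2{p+2}}+D\big),&1<p\le2.\end{cases}$$

To compare Theorem 1 with (1), consider instances of unit norm. The right side of (1) is then at least $\frac12(\|u\|^2+\sum_{t\in U}(u\cdot x_t)^2)$. Theorem 1 with $\kappa=1/8$ gives $\sum_{t\in U}(1+\ell_t)^2\le16\|u\|^2$, which also bounds the numbers of updates and mistakes.

For $p<2$, choose instead the $\kappa$ with $\sum_i\Lambda(8\kappa d_i^2)=\|u\|^2/\kappa$. Monotonicity of $\Lambda$ gives $V(\|u\|,d)\ge\|u\|^2/(8\kappa)$. A single run then has both $\sum_t\ell_t^2\le48R^2\|u\|^2$ and $L=O(V(\|u\|,d))$.

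The gain over earlier rates can be arbitrarily large. If $d_i\le R/i$, Corollary 1 gives $\sum_t\ell_t=O(R\|u\|)$ in every dimension. First-order updates guarantee $O(R^2\|u\|^2)$, and Gupta *et al.* [2026] guarantee $O(R\|u\|\sqrt n)$.

In the proofs, $F_t$ is the objective built from the rounds before $t$, and $F_t^*$ is its infimum. The algorithm's current point is $Z_t$, and $\gamma_t=F_t(Z_t)-F_t^*$. Note that $F_1^*=\gamma_1=0$. The last round is $T$.

*Proof of Theorem 1.* Let $t\in U$, and let $Z'$ be feasible after round $t$ is added. Write $r=g_t\cdot(w'-w_t)$, and choose $j$ with $2^j\le r^\theta<2^{j+1}$. Since $r^\theta\ge e_t^p$, round $t$ constrains layer $j$. Therefore $a_j(g_t)\le2r$ at $Z'$.

Apply Lemma 2 to $Z_t$ and $Z'$ in the old program. Part (b) with $A=2r$ gives $\Gamma\ge r^\theta/36$. Part (a) gives $\Gamma\ge e_t^2/(2\kappa\|x_t\|^2)$, because $z_t\cdot(w'-w_t)\ge e_t$. Averaging the two bounds,

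$$F_{t+1}(Z')=F_t^*+\Gamma-\gamma_t-\frac{r^\theta}{72}\ge F_t^*+\frac{e_t^2}{4\kappa\|x_t\|^2}-\frac1{720}.$$

Take the infimum over $Z'$ and sum over $t\in U$:

$$F_{T+1}^*\ge\sum_{t\in U}\frac{e_t^2}{4\kappa\|x_t\|^2}-\frac{|U|}{720}.\tag{10}$$

The vector $w=2u$ satisfies the hypothesis of Lemma 3. It extends to a feasible point $Z_u$ with

$$F_{T+1}(Z_u)\le\Psi-\frac1{72}\sum_{t\in U}e_t^p.\tag{11}$$

Combine (10) and (11), using $|U|\le\sum_{t\in U}e_t^p$ and $\frac1{72}-\frac1{720}=\frac1{80}$. ∎

*Proof of Corollary 1.* Write $V=V(B,d)$. Run in epochs with a guess $G$, initially 1, and set $\kappa=B^2/(8G)$. Let $E$ be the sum of $e_t^p$ over the updates of the current epoch. If an update makes $E>3200G$ or $\|w_{t+1}\|>6B$, restart with the guess $2G+E$.

An epoch with $G>V$ never ends. Indeed, some $\kappa'>B^2/G$ then has $\sum_i\Lambda(\kappa'd_i^2)<G$. So $\Psi\le40G$, and Theorem 1 gives $E\le3200G$. Also, (10) and (11) give $\Gamma\le\Psi$ for the pair $Z_{t+1},Z_u$. By Lemma 2(a), $\|w_{t+1}-2u\|^2\le2\kappa\Psi\le10B^2$, so $\|w_{t+1}\|\le6B$.

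Every weight played has norm at most $6B$, and separability implies $Bd_1\ge1$. By (3), each update has $e_t^p\le(8Bd_1)^p\le64V$. An epoch that ends has $G\le V$, so every guess is $O(V)$. The current guess exceeds the total cost of the finished epochs, and the current epoch costs at most $3200G+64V$. This proves the first claim.

If $B$ is unknown, let $B_t$ be the least norm of a separator of the first $t$ examples. Play $0$ in round 1 and then set $B=2B_1$. Whenever a new example makes $B_t>B$, set $B=2B_t$ and restart the whole procedure. Each value of $B$ costs $O(V(B,d))$, including its last round. These values at least double each time and never exceed $2\|u\|$. By (4), the total is $O(V(\|u\|,d)/(1-2^{-p}))$. ∎

*Proof of Theorem 2.* Let $t\in U$, let $Z'$ be feasible after round $t$ is added, and drop the subscript $t$. Choose $j$ with $2^j\le\rho<2^{j+1}$. Round $t$ constrains this layer, because $\rho\ge c$.

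Put $m=\max\{b,|r|\}$ and $A=2m+\eta c$. Since $\rho\le b+c$, we have $a_j(g)\le b+\eta\rho\le A$ at $Z'$. From (6) and $\rho-c\ge b^2/(2\rho)$,

$$A^2\le8m^2+2\eta^2c^2\le16\rho H.$$

Lemma 2(b) and the AM–GM inequality now give

$$\Gamma\ge\frac{r^2}{144H}\ge\frac{\delta r}{36}-\frac{\delta^2H}{36}=-f_t.$$

Hence $F_{t+1}^*\ge F_t^*-\gamma_t$. Summing the tolerances, $F_{T+1}^*\ge-\delta^2\eta^2L/36$.

Next we evaluate the program at $w=u$. Put $\rho_t=\max\{|r_t|,(1+\eta^2)c_t\}$, which is realized by

$$\sqrt{\alpha_t}=\frac{\rho_t+r_t}{2\sqrt{\rho_t}},\qquad\sqrt{\xi_t}=\frac{\rho_t-r_t}{2\sqrt{\rho_t}}.$$

Then $b_t\ge\eta c_t$. With $\psi_t=\min\{r_t^2/c_t,|r_t|\}$, equation (6) gives $H_t\le2\psi_t+2\eta^2c_t$.

By Lemma 3 and (2), a choice of $\kappa$ depending only on $B,N,\eta,p$ makes the first two terms of $F$ total at most $16D/\eta^p$. For $p=2$, this choice is $\kappa=\eta^2/(8N^2)$. Comparing with the lower bound on $F_{T+1}^*$ yields

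$$\sum_{t\in U}(r_t-2\delta\psi_t)\le3\delta\eta^2L+\frac{576D}{\delta\eta^p}.\tag{12}$$

*Case $p=1$.* Here $r_t\ge\ell_t-\ell_t^*$, and $r-2\delta|r|$ is nondecreasing in $r$. Each summand in (12) is therefore at least $\ell_t-\ell_t^*-2\delta(\ell_t+\ell_t^*)$. For $\eta=1$ and $\delta\le1/10$, rearranging gives

$$L-L^*\le14\delta L^*+1152D/\delta.$$

Take $\delta=\min\{1/10,\sqrt{D/\bar L}\}$.

*Case $p>1$.* Consider the convex function $\omega(s)=s-(1-(1-s)_+^p)/p$. It has $\omega(0)=\omega'(0)=0$, and $\omega''\ge(p-1)/2$ on $(-1,1)$. By convexity, $\omega(s)\ge\frac{p-1}4\min\{s^2,|s|\}$ for all $s$.

Take $\delta=(p-1)/8$. Since $\ell_t^*=\ell_t(1-r_t/c_t)_+$, each summand in (12) is at least $(\ell_t^p-(\ell_t^*)^p)/p$. Using $3p\delta\le3/4$ and rearranging,

$$L-L^*\le3\eta^2L^*+\frac{4608D}{\delta\eta^p}.$$

Take $\eta^{p+2}=\min\{1,D/\bar L\}$. ∎

## 4 Performance Evaluation

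We evaluate the algorithms on worst-case sequences and report no experiments. All labels in this section are $+1$.

### 4.1 Cumulative Loss of PAM

PAM starts with $w=0$ and $A=\Sigma^{-1}=I$. After a positive loss, it projects $w$ onto $\{w:w\cdot x_t=1\}$ in the norm $\|\cdot\|_A$ and then adds $x_tx_t^T$ to $A$.

As printed, (1) uses the matrix *after* the update, and in that form it fails. For $x_1=(1,0)$, $x_2=(-1,2)$ and $u=(1,1)$, the left side is 5 and the right side is below 4. The natural repair is to use $\Sigma_{t-1}$. However, no repair can make the bound horizon-free.

**Proposition 1.** *There are planar sequences with $\|x_t\|\le2$ and a separator of norm 4 on which PAM has $\sum_t\ell_t^2=\Omega(\sqrt T)$.*

*Proof.* Let $u=(0,4)$. First present $2k^2$ instances $(0,c)$, with $c$ decreasing strictly from 2 to 1. Each causes an update. Afterwards $w=v:=(0,1)$, $A_{11}=1$ and $A\succeq\operatorname{diag}(1,2k^2)$.

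Next present $k$ instances $x=(\pm1,1/4)$, choosing each sign so that $\pm w^{(1)}\le0$. The loss is at least $1/2$ as long as $w^{(2)}\le2$.

In the $i$-th such round $A_{11}=i$, so $x^TA^{-1}x\ge1/i$. The projection raises $\|w-v\|_A^2$ by at most $(1-v\cdot x)^2/(x^TA^{-1}x)\le i$. The matrix update raises it by $(1-v\cdot x)^2\le1$. Thus $\|w-v\|_A^2\le2k^2$ throughout, which forces $w^{(2)}\le2$. The squared loss is at least $k/4$ after $T=2k^2+k$ rounds. ∎

### 4.2 Separable Data

Let $d^-=(d_2,d_3,\dots)$.

**Theorem 3 (Minimax Lower Bound).** *Let $\mathcal X=-\mathcal X$ be compact and convex, let $Bd_2\ge32$, and let $p\in(0,2]$. Consider any linear learner, possibly randomized and knowing $\mathcal X$ and $B$. Some finite sequence in $\mathcal X$, with a separator of norm at most $B$, forces $\mathbb EL=\Omega(V(B,d^-))$.*

If $d_2\ge d_1/2$, then $\sum_i\Lambda(\kappa d_i^2)\le2\sum_{i\ge2}\Lambda(4\kappa d_i^2)$, so $V(B,d)\le4V(B,d^-)$. Together with Corollary 1, this shows that the minimax loss is $\Theta(V(B,d))$, uniformly in $p$. The first width cannot be included in general: in one dimension, a learner that knows $B$ suffers only one loss.

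Both of our lower bounds are built from *stages*. A stage is specified by an anchor $z_0$, a vector $v$ and a number $\lambda\ge0$. In each round, with probability $1-\pi$, it presents $z_0$. Otherwise it presents the *test* $sv-\lambda z_0$, where $s$ is a fresh fair sign, and ends.

**Lemma 4.** *Let $\zeta\in(0,1)$ and $E=1+\lambda(1-\zeta)$. For small enough $\pi$, the stage contributes at least $E^p/2$ to $\mathbb EL$. If $p\ge1$, it contributes at least $E^p$.*

*Proof.* If $w_t\cdot z_0\le1-\zeta$, the round costs at least $(1-\pi)\zeta^p$ in expectation. This exceeds $\pi E^p$ for small $\pi$. Otherwise, the hinge losses of the two possible tests average at least $E$. The round then costs at least $\pi E^p/2$, and at least $\pi E^p$ when $p\ge1$, by convexity. The expected number of rounds is $1/\pi$. ∎

*Proof of Theorem 3.* Put $B'=B/32$ and $\varphi(h)=1+(h^p-1)/p$.

*Step 1: dividing the norm budget.* We find $J\subseteq\{2,\dots,n\}$ and numbers $h_i\ge1$ such that

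$$\sum_{i\in J}(h_i/d_i)^2\le B'^2,\qquad V(B',d^-)\le3\sum_{i\in J}\varphi(h_i).\tag{13}$$

For $p=2$, take $J=\{2\}$ and $h_2=B'd_2$.

For $p<2$, put $h_i=(\kappa d_i^2)^{1/(2-p)}$, so that $(h_i/d_i)^2=\kappa h_i^p$. Take the largest $\kappa$ with $\kappa\sum_{i\ge2,\,h_i>1}h_i^p\le B'^2$. It exists by left continuity. Let $J$ contain all $i\ge2$ with $h_i>1$, and as many with $h_i=1$ as the budget permits. By maximality, $\sum_{i\in J}h_i^p\ge B'^2/\kappa-1$. Therefore

$$V(B',d^-)\le1+\sum_{i\in J}\Big(h_i^p+\frac{h_i^p-1}\nu\Big)\le1+2\sum_{i\in J}\varphi(h_i).$$

This gives (13) if $J$ is nonempty. If $J$ is empty, use $J=\{2\}$ and $h_2=1$.

*Step 2: choosing directions.* Choose $m_1,m_2,\ldots\in\mathcal X$ greedily, each farthest from the span of its predecessors. Let $o_1,o_2,\dots$ be the Gram–Schmidt basis. Then $m_1=d_1o_1$ and $m_i\cdot o_i\ge d_i$. The separator and the anchor will be

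$$u=\frac B2o_1+\sum_{i\in J}u_io_i,\qquad z_0=\frac{2m_1}{Bd_1}\in\mathcal X,$$

with $|u_i|\le16h_i/d_i$. Thus $\|u\|\le B$ and $u\cdot z_0=1$.

Treat the indices $i\in J$ in increasing order. Let $u'$ be the part of $u$ already fixed, and put

$$v=\frac{d_i}{4\,m_i\cdot o_i}\big(m_i-(m_i\cdot u')z_0\big).$$

Since $|m_i\cdot u'|\le Bd_1$, we have $v\in\frac34\mathcal X$. Also $u\cdot v=d_iu_i/4$, whatever the later coordinates of $u$ are.

*Step 3: binary search.* Let $\lambda_k=4^{1-k}h_i$, for those $k\ge1$ with $\lambda_k\ge1$. Run one stage for each $k$, with test

$$s_k(v-\vartheta_kz_0)-\lambda_kz_0,\qquad\vartheta_k=3\sum_{l<k}s_l\lambda_l.$$

The test lies in $\mathcal X$, because $|\vartheta_k|+\lambda_k\le4h_i\le Bd_1/8$. Afterwards choose $u_i$ so that $u\cdot v=3\sum_ks_k\lambda_k$, which respects the bound on $|u_i|$. Test $k$ then has margin at least $2\lambda_k-3\sum_{l>k}\lambda_l\ge\lambda_k\ge1$.

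By Lemma 4 with $\zeta=1/2$, these stages cost at least $\frac18\sum_k\lambda_k^p$. The sum $\sum_k\lambda_k^p$ is at least 1, and it is at least $\frac1{\log4}\int_1^{h_i}y^{p-1}dy$. Hence it is at least $\varphi(h_i)/3$.

Sum over $i\in J$ and apply (13) and (4). The random sequence is almost surely finite and does not depend on the learner, so some fixed sequence attains the bound. ∎

### 4.3 Non-separable Data

**Theorem 4 (Optimal Exponents).** *Let $p\in[1,2]$, let $k\ge1$ and $n\ge4k$ be integers, and let $B\ge4\sqrt n$. Let $\mathcal X$ be the unit ball of $\mathbb R^{n+1}$, and put $D=(B\|d\|_q)^p$. For every linear learner there are a sequence in $\mathcal X$ and a vector $u$ with $\|u\|\le B$ such that*

$$\begin{aligned}L^*&=O(kD),&\mathbb EL-L^*&=\Omega(\sqrt k\,D)&&\text{if }p=1,\\ L^*&=O(k^{1+p/2}D),&\mathbb EL-L^*&=\Omega(k^{p/2}D)&&\text{if }p>1.\end{aligned}$$

Eliminating $k$ gives exactly the exponents of Theorem 2.

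*Proof.* Let $o_0,\dots,o_n$ be an orthonormal basis and put $h=B/(4\sqrt n)\ge1$. Then $D=\Theta(nh^p)$. Put $E=2h$ if $p=1$, and $E=2h\sqrt k$ otherwise.

For each $i\ge1$, run $k$ stages with $z_0=2o_0/B$, $v=o_i/2$ and $\lambda=E-1$. All instances lie in $\mathcal X$. Let $S_i$ be the sum of the $k$ signs, so that $\mathbb E|S_i|\ge\sqrt{k/2}$ by Khintchine's inequality. Set

$$u=\frac B2o_0+2h\sum_{i\ge1}\operatorname{sign}(S_i)\,o_i.$$

This vector has norm at most $B$. It has zero loss on anchors and loss $E-sh\operatorname{sign}(S_i)$ on a test with sign $s$. Thus $L^*\le nk(2E)^p$, which is the claimed bound on $L^*$.

For $|y|\le E/2$, Taylor's theorem gives $(E+y)^p\le E^p+pE^{p-1}y+p(p-1)E^{p-2}y^2$. Hence

$$nkE^p-\mathbb EL^*\ge np\Big(E^{p-1}h\sqrt{k/2}-(p-1)E^{p-2}kh^2\Big).$$

The right side equals $nh\sqrt{k/2}$ for $p=1$, and it is at least $nE^p/10$ for $p>1$. By Lemma 4 with small $\zeta$, $\mathbb EL$ is at least $nkE^p$ minus an arbitrarily small amount. Averaging over the random sequence completes the proof. ∎

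## 5 Conclusion

LPAM replaces the growing data term in the PAM bound by a horizon-free function of the widths of the data. Apart from the contribution of the first width, this function is the minimax loss of linear learners, for every power $p\in(0,2]$ and every symmetric convex domain. On non-separable data, LPAM attains the optimal small-loss exponent for each $p\in[1,2]$.

Three limitations remain. Each update solves a convex program over all earlier updates, which costs far more than PAM's rank-one step. The power $p$ is an input to the algorithm. Finally, the soft margin version needs bounds on $\|u\|$, $\|d\|_q$ and $L^*$ for its tuning.
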